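# Near-Optimal Online Matrix Completion for Every Choice of Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the optimal mistake and regret bounds for online binary matrix completion with any given row and column kernels. The best previous mistake bound is $O(D/\gamma^2)$, where $D$ is the quasi-dimension and $\gamma$ is the margin. We replace $D/\gamma^2$ by a quantity $\mathcal C\le D/\gamma^2$ that we call the *block capacity*. Our algorithm makes $O(\min\{D/\gamma^2,\ \mathcal C\log^3(D/\gamma)\})$ mistakes, has regret $\tilde O(\sqrt{\mathcal C T})$, and runs in polynomial time in the transductive setting. For every pair of kernels, we show that the same class of comparators forces $\Omega(\mathcal C)$ mistakes and regret $\Omega(\min\{T,\sqrt{\mathcal CT}\})$. The gain can be polynomial. For the min kernel on an interval, the optimal mistake bound is $\tilde\Theta(\min\{\sqrt D/\gamma^2,\ D^{3/4}/\gamma\})$.

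## 1 Introduction

In online binary matrix completion, a learner is shown a row and a column on each trial, guesses the sign of that entry, and then sees the answer. Side information consists of one kernel on the rows and another on the columns. In a recommender system, for example, these describe which users are alike and which items are alike.

Herbster, Pasteris and Tse [1, Theorem 1] proved a mistake bound of $O((D/\gamma^2)\log(m+n))$ for $m\times n$ matrices, together with a regret bound of $O(\sqrt{(D/\gamma^2)T\log(m+n)})$. Here $\gamma$ is the margin of a factorization of the comparator matrix. The quasi-dimension $D$ is the total squared kernel norm of the factors. Liu, Moridomi, Hatano and Takimoto [2] removed the logarithm. Their mistake bound is optimal for identity kernels, that is, when there is no side information.

We ask what is optimal for the side information that the learner actually has. The answer is the block capacity $\mathcal C$. Informally, this is the area of the largest submatrix on which a random sign pattern can be realized with margin $\gamma$ and budget $D$. Theorem 1 gives upper bounds in terms of $\mathcal C$ that never exceed those of [1, 2] by more than a constant factor. Theorem 2 matches them up to logarithmic factors for every pair of kernels.

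As an application, consider a matrix with $k\times\ell$ latent blocks, $k\ge\ell$, whose row and column classes occupy evenly separated intervals of a line. The bound $D/\gamma^2$ is then typically of order $k^2\ell$, whereas ours is $\tilde O(k\ell)$. In one dimension, this closes the gap left open in [1, Section 5.1].

After reviewing earlier work, we define the block capacity in Section 2. Section 3 presents the algorithm and the two theorems. Section 4 evaluates the bounds in examples, and Section 5 discusses computation. The main proofs are in the appendices.

### Related literature

Without side information, near-optimal regret and mistake bounds were given in [3, 4]. Like [1], these papers embed the comparator in a positive semidefinite matrix and apply matrix exponentiated gradient [5]. We use the same embedding. The log-determinant regularizer of [2] goes back, in this context, to [6, 7].

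For a single kernel, it is well known that spectral information can improve norm-based bounds, as in the second-order perceptron [8]. Recent work relates effective dimension and worst-case eigenvalue decay to approximation widths [9, 10]. Single-kernel methods can be run on the product kernel, but they then ignore the bound on the lengths of the factors. Our bounds use both kinds of structure.

Several of our tools are borrowed.

- Lemma 5 is a volume-sampling calculation [11, 12], close to restricted invertibility [13].
- Lemma 6 is a variant of online PCA [14, 15].
- Lemma 7 selects points by thresholding leverage scores, as in [16].
- Lemma 9 uses the second-order correction of [17] and the volume argument for continuous exponential weights [18]. Using exponential weights at coarse scales and gradient methods at fine scales is in the spirit of [19].
- Lemma 10 reproves the bound of [2] for our larger comparator class, using rank-one log-determinant projections [20].

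Our contributions are the block capacity, the decomposition in Lemma 8 that attains it, and the matching lower bound.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $h(a)=\max\{0,1-a\}$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. A bracketed predicate equals $1$ if it is true and $0$ otherwise. The quantum relative entropy is
$$\Delta(Z,Z')=\operatorname{tr}(Z\log Z-Z\log Z'-Z+Z').$$
Implied constants are absolute unless stated otherwise.

The rows and columns are indexed by sets $\mathcal I$ and $\mathcal J$, possibly infinite. They carry kernels $K(i,i')=\langle x(i),x(i')\rangle$ and $K'(j,j')=\langle z(j),z(j')\rangle$, scaled so that $\sup_i\|x(i)\|=\sup_j\|z(j)\|=1$. On trial $t$ the learner receives $(i_t,j_t)$, predicts $\hat y_t\in\{-1,1\}$, and receives $y_t\in\{-1,1\}$. We put $x_t=x(i_t)$ and $z_t=z(j_t)$, and write $\mathbb M$ for the set of mistaken trials. In statements about expectations, the sequence is fixed in advance.

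Fix $D\ge2$ and $\gamma\in(0,1]$. A *comparator* for a sequence is a pair of linear maps $A,B$ from the two feature spaces into a common Euclidean space, such that
$$\|A\|_F^2+\|B\|_F^2\le D,\qquad \|Ax_t\|\le1,\quad\|Bz_t\|\le 1\quad\text{for all }t .$$
Its scores are $f_t=\langle Ax_t,Bz_t\rangle/\gamma$. The sequence is *realizable* if some comparator has $y_tf_t\ge1$ for all $t$.

This includes the setting of [1]. There the side information is a pair of positive definite matrices $M,N$, with $\mathcal R_M=\max_i(M^{-1})_{ii}$ and $\mathcal R_N$ defined likewise. A matrix $U$ has quasi-dimension at most $D$ if $\gamma U=PQ^\top$, where $P,Q$ have unit rows and
$$\mathcal R_M\operatorname{tr}(P^\top MP)+\mathcal R_N\operatorname{tr}(Q^\top NQ)\le D .$$
Take $x(i)=M^{-1/2}e_i/\sqrt{\mathcal R_M}$ and $A=\sqrt{\mathcal R_M}\,P^\top M^{1/2}$, and similarly for the columns. This gives a comparator with $f_t=U_{i_tj_t}$. If $U$ is a sign matrix, then $\frac12h(y_tf_t)=[y_t\ne U_{i_tj_t}]$.

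For a finite set $S$ of rows, let $K_S$ be its Gram matrix. Define
$$\kappa_k=\inf_{|S|=k}\operatorname{tr}(K_S^{-1}),\qquad \alpha_k=\min\{1,D/\kappa_k\},$$
where the infimum is over nonsingular $K_S$ and is $\infty$ if there is none. Thus $\kappa_k$ is the least cost of giving orthonormal factors to some $k$ rows. Define $\kappa'_\ell$ and $\beta_\ell$ from $K'$ in the same way. The *block capacity* is
$$\mathcal C=\max\big\{k\ell:\ k,\ell\in\mathbb N,\ \ \alpha_k\beta_\ell\ge\gamma^2\min(k,\ell)\big\}. \tag{1}$$

We have $\kappa_1=1$. Also $\kappa_k\ge k$, because $(K_S^{-1})_{ii}\ge1/K(i,i)$. If $(k,\ell)$ is feasible in (1) and $k\ge\ell$, then $\gamma^2\ell\le\alpha_k\le D/k$. The other case is symmetric, so
$$1\le\mathcal C\le D/\gamma^2 . \tag{2}$$

## 3 Matrix Completion at Block Capacity

The algorithm rewrites each query as a vector $\xi_t\in\mathbb R^p$ and a symmetric $N\times N$ matrix $X_t$. Every comparator then takes the form
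$$f_t=\langle w,\xi_t\rangle+\operatorname{tr}(ZX_t),\qquad \|w\|\le R,\quad Z\succeq0 .$$
The first part has dimension $p=\tilde O(\mathcal C)$, so we can afford to average over all $w$. The second part has small enough norm to be learned with an entropic regularizer. Lemma 8 gives the construction and the values of $p,N,R$.

**Algorithm 1.** *Parameters:* the kernels, $D$, $\gamma$, and a horizon $T$.

*Initialization:* $F_0(w,Z)=\Delta(Z,I/N)$ and $\eta=\sqrt{2p\log(RT)/T}$.

For $t=1,\dots,T$:

1. Receive $(i_t,j_t)$ and compute $(\xi_t,X_t)$.
2. Let $\Phi_{t-1}(w)=\min_{Z\succeq0}F_{t-1}(w,Z)$, with minimizer $Z_t(w)$. Set
$$\bar y_t^{(1)}=\mathbb E_w\operatorname{clip}\big(\langle w,\xi_t\rangle+\operatorname{tr}(Z_t(w)X_t)\big),$$
where $w$ has density proportional to $e^{-\eta\Phi_{t-1}(w)}$ on $\{\|w\|\le R\}$.
3. Compute $\bar y_t^{(2)}$ by the log-determinant rule of Lemma 10.
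4. Let $\bar y_t$ be the average of $\bar y_t^{(1)}$ and $\bar y_t^{(2)}$ with weights proportional to $\exp\big(T^{-1/2}\sum_{\tau<t}y_\tau\bar y_\tau^{(i)}\big)$, $i=1,2$.
5. Predict $\hat y_t=1$ with probability $(1+\bar y_t)/2$, and $\hat y_t=-1$ otherwise.
6. Receive $y_t$ and set
$$F_t(w,Z)=F_{t-1}(w,Z)+h\big(y_t(\langle w,\xi_t\rangle+\operatorname{tr}(ZX_t))\big)+\operatorname{tr}(ZX_t^2).$$

If $T$ is below the threshold required in Lemma 8, we simply take $\bar y^{(1)}_t=0$.

The *conservative* version uses a fixed horizon $T^*$, specified in Appendix A.4. It computes $\bar y_t$ from the previously mistaken trials followed by the current query, and predicts $\operatorname{sign}(\bar y_t)$.

**Theorem 1.** *There is an absolute constant $c$ such that the following hold for all kernels, all $D\ge2$ and all $\gamma\in(0,1]$. For every sequence of length $T$ and every comparator, Algorithm 1 satisfies*
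$$\mathbb E|\mathbb M|-\frac12\sum_{t=1}^Th(y_tf_t)\le c\sqrt{T\min\Big\{\frac D{\gamma^2},\ \mathcal C\log^3\frac{DT}\gamma\Big\}} . \tag{3}$$
*On every realizable sequence, of any length, the conservative version satisfies*
$$|\mathbb M|\le c\min\Big\{\frac D{\gamma^2},\ \mathcal C\log^3\frac D\gamma\Big\}. \tag{4}$$

Both parts of [1, Theorem 1] follow, up to constants. The next theorem shows that there are no kernels for which Theorem 1 can be improved by more than logarithmic factors.

**Theorem 2.** *Fix any two kernels, $D\ge8$ and $\gamma\in(0,1]$. Every randomized learner makes at least $\mathcal C/1350$ expected mistakes on some realizable sequence. For every $T$, it has expected regret $\Omega(\min\{T,\sqrt{\mathcal CT}\})$ on some sequence of length $T$, against a comparator with scores in $\{-1,1\}$.*

*Suppose also that the constant function $1$ has squared norm at most $D/4$ in both reproducing kernel Hilbert spaces. Then these comparators can be taken to have factors of length exactly one on the rows and columns used.*

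The adversary in Theorem 2 works within a submatrix, and our definition does not constrain the lengths of factors outside it. This agrees with the inductive model of [1], where quasi-dimension is computed from kernel submatrices. Under the last condition of the theorem, the comparators are sign submatrices of quasi-dimension at most $D$ in exactly that sense. The condition holds for the PDLaplacians of [1] and for the min kernel below, since in both cases the squared norm of $1$ is at most $2$.

One logarithm in (4) is necessary. Take the linear kernel on the unit circle and a single column. Then $\mathcal C\le2$, but bisecting an arc of unit classifiers forces $\Omega(\log(1/\gamma))$ mistakes at margin $\gamma$. We do not know the optimal power of the logarithm.

## 4 Smooth Side Information

For identity kernels with $m=n$ and $D=2n$, definition (1) gives $\mathcal C=n\min\{n,\lfloor\gamma^{-2}\rfloor\}$, which is the known rate. The bounds improve once $\kappa_k$ grows faster than $k$.

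**Proposition 3.** *Suppose $\kappa_k$ and $\kappa_k'$ are both $\Theta(k^\rho)$ for some $\rho\ge1$. Then, with constants depending on this hypothesis,*
$$\mathcal C=\Theta\Big((D/\gamma^2)^{1/\rho}\,\ell_*^{\,1-1/\rho}\Big),\qquad \ell_*=\min\{\gamma^{-2},D^{1/\rho}\}.$$

*Proof.* If $(k,\ell)$ is feasible in (1) and $k\ge\ell$, then $\ell\le\gamma^{-2}$ and
$$(k\ell)^\rho=O\big((D/\gamma^2)\,\ell^{\rho-1}\min\{1,D/\ell^\rho\}\big).$$
Over $\ell\le\gamma^{-2}$, the right side is largest at $\ell_*$.

Conversely, for a small constant $\varepsilon$, take $\ell=\max\{1,\lfloor\varepsilon\ell_*\rfloor\}$ and $k=\max\{1,\lfloor\varepsilon(D/(\gamma^2\ell))^{1/\rho}\rfloor\}$. Then $\beta_\ell=1$ and $\alpha_k\ge\gamma^2\ell$. ∎

### 4.1 The min kernel

Let both kernels be $\min(u,u')/2$ on $[1,2]$. For points $u_1<\dots<u_k$, the inverse Gram matrix is tridiagonal, with trace
$$\frac2{u_1}+\sum_{i=2}^k\frac4{u_i-u_{i-1}}.$$
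Hence $\kappa_k=\Theta(k^2)$. By Theorems 1 and 2 and Proposition 3, the optimal mistake bound is
$$\tilde\Theta\Big(\min\Big\{\frac{\sqrt D}{\gamma^2},\ \frac{D^{3/4}}\gamma\Big\}\Big). \tag{5}$$
Up to logarithms, this is smaller than $D/\gamma^2$ by a factor of at least $\sqrt D$.

### 4.2 Latent block structure

Keep the min kernel. Suppose that the rows lie in $k$ unknown intervals separated by at least $1/(2k)$, and the columns lie in $\ell\le k$ unknown intervals separated by at least $1/(2\ell)$. Each entry is determined by its two intervals through a matrix $U^*\in\{-1,1\}^{k\times\ell}$.

Give row class $a$ the factor $U^*_a/\sqrt\ell$, give column class $b$ the factor $e_b$, and interpolate linearly between intervals. This is a comparator with $\gamma^2=1/\ell$ and $D=32k^2$. Theorem 1 therefore gives $O(k\ell\log^3(2k))$ mistakes, however many rows and columns there are. An adversary can force $k\ell$ mistakes.

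A better factorization would not yield this from the earlier bounds. Space the intervals evenly, and choose one row or column from each. Let $P,Q$ be any factors realizing $U^*$ on them with margin $\gamma$ and budget $D$. Let $\dot P$ and $E$ be the matrices of differences of consecutive rows of $P$ and of $U^*/2$. Then
$$2\gamma\|E\|_F^2\le\operatorname{tr}(\dot P^\top EQ)\le\|\dot P\|_F\,\|E\|\sqrt\ell .$$
For large $k$ and random $U^*$, with high probability $\|E\|_F^2=\Omega(k\ell)$ and $\|E\|=O(\sqrt k)$. The spacing gives $D=\Omega(k\|\dot P\|_F^2)$. Hence $D/\gamma^2=\Omega(k^2\ell)$ for every factorization.

## 5 Transductive and Inductive Computation

Theorem 1 holds for infinite index sets and does not require knowing which rows and columns will occur. The algorithm does use certain subspaces that depend only on the kernels (Lemma 6). In the transductive setting, these can be found by semidefinite programming.

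**Proposition 4.** *For $m$ rows and $n$ columns, Algorithm 1 has a randomized implementation using $\operatorname{poly}(m,n,T,D,1/\gamma,\log(1/\delta))$ real arithmetic operations on $T$ trials. After a change of $c$, it satisfies (3), and its conservative version satisfies (4) with probability at least $1-\delta$.*

The implementation uses log-concave sampling and is far slower than the algorithm of [1]. It remains open whether the block capacity can be attained with comparably simple updates.

## Appendix A. Proof of Theorem 1

Section A.1 treats one kernel at a time. Section A.2 combines the two kernels to construct $(\xi_t,X_t)$. Sections A.3 and A.4 prove (3) and (4).

### A.1 Preliminaries for the proof

Define the widths
$$\omega_k=\min_{0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le k-1}\ \sup_{i\in\mathcal I}\ \langle x(i),(I-\Pi)x(i)\rangle . \tag{6}$$
The feasible set is convex and weakly compact in the space of Hilbert–Schmidt operators, so the minimum is attained. The sequence $\omega_k$ is nonincreasing, and $\omega_1=1$.

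For a finitely supported distribution $\mu$ on $\mathcal I$, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of $\sum_i\mu_ix(i)x(i)^\top$. The minimax theorem gives
$$\omega_k=\sup_\mu\sum_{j\ge k}\lambda_j(\mu). \tag{7}$$

**Lemma 5.** *For all $k$, we have $\omega_k\le k/\kappa_k$.*

*Proof.* Fix $\mu$ with $\sum_{j\ge k}\lambda_j>0$. Let $e_k$ be the $k$th elementary symmetric polynomial of the eigenvalues, so that $e_k,e_{k-1}>0$. Write $\mu^S=\prod_{i\in S}\mu_i$. By Cauchy–Binet, $e_k=\sum_{|S|=k}\mu^S\det K_S$. In particular $\kappa_k<\infty$.

For nonsingular $K_S$ we have $\det K_S\cdot\operatorname{tr}K_S^{-1}=\sum_{i\in S}\det K_{S\setminus\{i\}}$. Therefore
$$\kappa_ke_k\le\sum_{|S|=k}\mu^S\sum_{i\in S}\det K_{S\setminus\{i\}}=\sum_{|S|=k-1}\mu^S\det K_S\sum_{i\notin S}\mu_i\le e_{k-1}.$$
On the other hand,
$$ke_k=\sum_{|J|=k-1}\Big(\prod_{j\in J}\lambda_j\Big)\sum_{j\notin J}\lambda_j\ge e_{k-1}\sum_{j\ge k}\lambda_j .$$
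Combine these inequalities and apply (7). ∎

Put $a_k=\min\{1,D\omega_k/k\}$, and define $b_\ell$ in the same way for the columns. Call $(k,\ell)$ *admissible* if $a_kb_\ell\ge\gamma^2\min(k,\ell)$. Decreasing either coordinate preserves admissibility. Let $q$ be the largest value of $k\ell$ over admissible pairs. Lemma 5 gives $a_k\le\alpha_k$ and $b_\ell\le\beta_\ell$, so
$$1\le q\le\mathcal C\le D/\gamma^2 .$$
We prove Theorem 1 with $q$ in place of $\mathcal C$.

**Lemma 6.** *For $k\le T$, one can compute online vectors $r_t$ with $\|r_t\|^2\le\min\{1,2\omega_k\}$, such that the vectors $x_t-r_t$ span at most $3k$ dimensions and*
$$\sum_{t=1}^Tr_tr_t^\top\preceq\frac{4T\omega_k}k\,I .$$

*Proof.* Let $\Pi$ attain (6). Initialize $E$ as the span of its eigenvectors with eigenvalue at least $1/2$. Then $\dim E\le2(k-1)$. The projection onto $E^\perp$ is at most $2(I-\Pi)$, so every $x(i)$ has squared distance at most $2\omega_k$ from $E$. If $\omega_k=0$, take $r_t=0$.

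Otherwise, let $\vartheta=2T\omega_k/k$ and initialize $H=0$. On trial $t$, let $r_t$ be the projection of $x_t$ onto $E^\perp$, and add $r_tr_t^\top$ to $H$. Then, for each term $\lambda vv^\top$ with $\lambda\ge\vartheta$ in a spectral decomposition of $H$, subtract that term from $H$ and adjoin $v$ to $E$.

After each trial, the range of $H$ is orthogonal to $E$ and $\|H\|<\vartheta$. Hence each removed eigenvalue lies in $[\vartheta,\vartheta+2\omega_k]$. The removed eigenvalues sum to at most $2T\omega_k$, so there are at most $k$ of them. Thus the final $E$, which contains every $x_t-r_t$, has dimension at most $3k$.

Finally, $\sum_tr_tr_t^\top$ is the sum of the removed terms and the final $H$. These have mutually orthogonal ranges, so the sum has norm at most $\vartheta+2\omega_k\le4T\omega_k/k$. ∎

Let $k_0$ be the largest $k$ with $a_k=1$. Then $1\le k_0\le D$ and $D\omega_{k_0+1}<k_0+1$. The next lemma uses the constraint $\|Ax_t\|\le1$ to reduce the cost of $A$ from $D$ to about $k_0$.

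**Lemma 7.** *One can compute online vectors $\phi_t$ with $\|\phi_t\|\le1$ such that, for every comparator, there is a linear map $A_0$ with $A_0\phi_t=Ax_t$ for all $t$ and $\|A_0\|_F^2=O(k_0\log D)$.*

*Proof.* Let $\lambda=4(k_0+1)/D$ and $V_0=\lambda I$. If $\langle x_t,V_{t-1}^{-1}x_t\rangle>1$, put $t$ into a set $J$ and let $V_t=V_{t-1}+x_tx_t^\top$. Otherwise let $V_t=V_{t-1}$. In both cases $\langle x_t,V_t^{-1}x_t\rangle\le1$. Define
$$\phi_t=\Big(\sqrt\lambda\,V_t^{-1}x_t,\ \big([\tau\in J,\ \tau\le t]\,\langle x_\tau,V_t^{-1}x_t\rangle\big)_{\tau\le T}\Big),$$
$$A_0(v,u)=\sqrt\lambda\,Av+\sum_{\tau\in J}u_\tau Ax_\tau .$$
Then $\|\phi_t\|^2=\langle x_t,V_t^{-1}x_t\rangle\le1$ and $A_0\phi_t=AV_tV_t^{-1}x_t=Ax_t$. Also $\|A_0\|_F^2\le\lambda D+|J|=4(k_0+1)+|J|$.

It remains to bound $|J|$. Each insertion at least doubles $\det(V_t/\lambda)$. The top $k_0$ eigenvalues of $\sum_{\tau\in J}x_\tau x_\tau^\top$ sum to at most $|J|$. By (7), the remaining ones sum to at most $|J|\omega_{k_0+1}\le\lambda|J|/4$. Therefore
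$$|J|\log2\le k_0\log\Big(1+\frac{|J|}{\lambda k_0}\Big)+\frac{|J|}4 .$$
For $\zeta=|J|/k_0$, this gives $(\log2-\frac14)\zeta\le\log(1+\zeta D)$. Hence $\zeta=O(\log D)$. ∎

### A.2 Decomposition along a staircase

Suppose vectors arrive online and span at most $d$ dimensions. We may replace them by their Gram–Schmidt coordinates, padded with zeros to lie in $\mathbb R^d$. This preserves their norms, and a linear map applied to them becomes a matrix of no greater Frobenius norm. That matrix depends on the whole sequence, which is harmless because it appears only in the analysis.

Let $\Lambda=\log_2(2DT/\gamma)$.

**Lemma 8.** *Suppose $T\ge32q\Lambda^2$. There are numbers $p=O(q\Lambda)$, $N=O(T\Lambda)$ and $2\le R=O(D\Lambda^2/\gamma)$, known in advance, with the following property. One can compute online vectors $\xi_t\in\mathbb R^p$ and symmetric $N\times N$ matrices $X_t$, with $\|\xi_t\|\le1$ and $\|X_t\|\le\frac12$. For every comparator there are $w$ and $Z\succeq0$ with $\|w\|\le R$ such that*
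$$f_t=\langle w,\xi_t\rangle+\operatorname{tr}(ZX_t)\quad\text{for all }t,$$
$$\Lambda\operatorname{tr}Z+\sum_{t=1}^T\operatorname{tr}(ZX_t^2)=O\big(\sqrt{qT\Lambda^3}\big).$$

*Proof.* **The staircase.** Define $\ell_0$ for the columns as $k_0$ was defined for the rows. For integers $s,u\ge0$, put $k_s=2^sk_0$ and $\ell_u=2^u\ell_0$. Let
$$\mathcal L=\{(s,u):(k_s,\ell_u)\text{ is admissible}\}.$$
This set is finite and downward closed. List the minimal elements of its complement as $(s_1,u_1),\dots,(s_\nu,u_\nu)$, where
$$0=s_1<\dots<s_\nu,\qquad u_1>\dots>u_\nu=0 .$$
We have $s_\nu,u_1\le1+\log_2q=O(\Lambda)$, and hence $\nu=O(\Lambda)$.

Call the points $(s_i,u_i)$ *positive corners*. Call the points $(s_{i+1},u_i)$, for $i<\nu$, *negative corners*. We claim that every corner $(s,u)$ satisfies
$$k_s+\ell_u\le8q,\qquad (k_s+\ell_u)\,a_{k_s}b_{\ell_u}\le8q\gamma^2 . \tag{8}$$

First suppose $\mathcal L\ne\emptyset$. Then $(\max\{s-1,0\},\max\{u-1,0\})$ dominates no minimal element of the complement, so it lies in $\mathcal L$. Hence $k_s\ell_u\le4q$. The corner itself is outside $\mathcal L$, so $a_{k_s}b_{\ell_u}<\gamma^2\min(k_s,\ell_u)$. These two facts give (8).

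Now suppose $\mathcal L=\emptyset$. The only corner is $(0,0)$, and $\min(k_0,\ell_0)>\gamma^{-2}$. Both $(k_0,\lfloor\gamma^{-2}\rfloor)$ and $(\lfloor\gamma^{-2}\rfloor,\ell_0)$ are then admissible. So $q\ge(k_0+\ell_0)/(4\gamma^2)$, and (8) holds again.

**The identity.** Put $r_t^0=x_t$. For $1\le s\le s_\nu$, let $r_t^s$ be given by Lemma 6 with $k=k_s$. This is allowed because $k_s\le8q\le T$. Put $d_t^s=r_t^s-r_t^{s+1}$ for $s<s_\nu$, and $d_t^{s_\nu}=r_t^{s_\nu}$. Define $\tilde r_t^u$ and $\tilde d_t^u$ for the columns and $0\le u\le u_1$ in the same way.

A point outside $\mathcal L$ dominates a nonempty consecutive run of positive corners, and exactly one fewer negative corners. A point of $\mathcal L$ dominates no corner. Comparing the coefficients of each $d_t^s\otimes\tilde d_t^u$ therefore gives
$$x_t\otimes z_t=\sum_{(s,u)\in\mathcal L}d_t^s\otimes\tilde d_t^u+\sum_{\text{corners }(s,u)}\pm\,r_t^s\otimes\tilde r_t^u , \tag{9}$$
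where each corner carries its sign. We apply the linear functional $x\otimes z\mapsto\langle Ax,Bz\rangle/\gamma$ to (9). The first sum will become $\langle w,\xi_t\rangle$, and the second will become $\operatorname{tr}(ZX_t)$.

**The first sum.** For $s<s_\nu$ we have $d_t^s=(x_t-r_t^{s+1})-(x_t-r_t^s)$. These vectors have norm at most $2$ and span at most $9k_s$ dimensions. Write them in coordinates in $\mathbb R^{9k_s}$, and do the same for the columns.

Let $\xi_t$ be the concatenation of the products $d_t^s\otimes\tilde d_t^u$ over $\mathcal L$, divided by $4\sqrt{|\mathcal L|}$. Then $\|\xi_t\|\le1$. Summing a geometric series for each $s$ gives
$$p=81\sum_{(s,u)\in\mathcal L}k_s\ell_u\le162\,q\,s_\nu=O(q\Lambda).$$
On each block, the functional has a coefficient matrix of Frobenius norm at most $\|A\|_F\|B\|_F/\gamma\le D/\gamma$. So the first sum contributes $\langle w,\xi_t\rangle$ for some $w$ with $\|w\|\le R:=4|\mathcal L|D/\gamma$. If $\mathcal L$ is empty, take $p=1$, $\xi_t=0$ and $R=2$.

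**The second sum.** Fix a corner $(s,u)$, and write $a=a_{k_s}$ and $b=b_{\ell_u}$. If $ab=0$, its term vanishes and we omit it. Let $\Gamma=\Lambda$ if $s=0$ or $u=0$, and let $\Gamma=1$ otherwise.

There are vectors $\phi_t$ of norm at most $1$, computed online, and a map $A_s$, such that
$$A_s\phi_t=Ar_t^s,\qquad\|A_s\|_F^2=O(k_sa\Gamma),\qquad\sum_t\|A_s\phi_t\|^2\le4Ta . \tag{10}$$
For $s=0$, this follows from Lemma 7, since $a=1$ and $\|Ax_t\|\le1$. For $s\ge1$ we have $a=D\omega_{k_s}/k_s$. Take $\phi_t=r_t^s/\sqrt{2\omega_{k_s}}$ and $A_s=\sqrt{2\omega_{k_s}}\,A$. Then (10) follows from Lemma 6.

Define $\psi_t$ and $B_u$ similarly for the columns. Write $\phi_t$ and $\psi_t$ in coordinates in $\mathbb R^T$. Set
$$\theta=\sqrt{\frac{(k_s+\ell_u)\Lambda\Gamma}T},\qquad W=\big[(b/a)^{1/4}A_s,\ \ (a/b)^{1/4}B_u\big],$$
$$X_t^{su}=\pm\theta\begin{pmatrix}0&\phi_t\psi_t^\top\\ \psi_t\phi_t^\top&0\end{pmatrix},\qquad Z^{su}=\frac{W^\top W}{2\gamma\theta}.$$
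By (8) and the assumption on $T$, we have $\|X_t^{su}\|\le\theta\le\frac12$. Moreover,
$$\operatorname{tr}(Z^{su}X_t^{su})=\pm\langle Ar_t^s,B\tilde r_t^u\rangle/\gamma,$$
which is the required term.

Since $(X_t^{su})^2\preceq\theta^2\operatorname{diag}(\phi_t\phi_t^\top,\psi_t\psi_t^\top)$, the estimates (10) give
$$\operatorname{tr}Z^{su}=O\Big(\frac{(k_s+\ell_u)\Gamma\sqrt{ab}}{\gamma\theta}\Big),\qquad\sum_t\operatorname{tr}\big(Z^{su}(X_t^{su})^2\big)\le\frac{4\theta T\sqrt{ab}}\gamma .$$
Substituting $\theta$ and using (8), we obtain
$$\Lambda\operatorname{tr}Z^{su}+\sum_t\operatorname{tr}\big(Z^{su}(X_t^{su})^2\big)=O\big(\sqrt{qT\Lambda\Gamma}\big).$$

Let $X_t$ and $Z$ be the direct sums of these matrices over all corners, with a zero block for each omitted corner. There are $O(\Lambda)$ corners, and at most two of them have $\Gamma=\Lambda$. Summing the last bound proves the lemma. ∎

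### A.3 The regret bound

**Lemma 9.** *Suppose $\|\xi_t\|\le1$, $\|X_t\|\le\frac12$ and $R\ge2$. Then, for all $\|w\|\le R$ and $Z\succeq0$,*
$$\sum_{t=1}^T(1-y_t\bar y_t^{(1)})\le F_T(w,Z)+2+\sqrt{2pT\log(RT)} .$$

*Proof.* Fix $w$. Write $Z_t=Z_t(w)$ and $\sigma_t(w)=\langle w,\xi_t\rangle+\operatorname{tr}(Z_tX_t)$. The function $F_{t-1}(w,\cdot)$ is $\Delta(\cdot,I/N)$ plus a nonnegative convex Lipschitz function. Its minimizer is therefore unique and positive definite, and first-order optimality gives
$$F_{t-1}(w,Z)\ge\Phi_{t-1}(w)+\Delta(Z,Z_t).$$

Let $g\in[-1,1]$ be a subgradient of $\sigma\mapsto h(y_t\sigma)$ at $\sigma_t(w)$, and put $Y=gX_t+X_t^2$. Then
$$F_t(w,Z)\ge\Phi_{t-1}(w)+h(y_t\sigma_t(w))-g\operatorname{tr}(Z_tX_t)+\Delta(Z,Z_t)+\operatorname{tr}(ZY).$$
The minimum over $Z$ of the last two terms is $\operatorname{tr}Z_t-\operatorname{tr}\exp(\log Z_t-Y)$. By the Golden–Thompson inequality, this is at least $\operatorname{tr}(Z_t(I-e^{-Y}))$.

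For $|x|\le\frac12$ we have $e^{-gx-x^2}\le1-gx$, so $I-e^{-Y}\succeq gX_t$. It follows that
$$\Phi_t(w)-\Phi_{t-1}(w)\ge h(y_t\sigma_t(w))\ge1-y_t\operatorname{clip}(\sigma_t(w)). \tag{11}$$

Let $\Omega_t$ be the mean of $e^{-\eta\Phi_t}$ under the uniform distribution on the ball $\mathcal B$ of radius $R$, so that $\Omega_0=1$. The right side of (11) lies in $[0,2]$. Hoeffding's lemma gives
$$\log(\Omega_t/\Omega_{t-1})\le-\eta(1-y_t\bar y_t^{(1)})+\eta^2/2 .$$

Now let $\varepsilon=1/(RT)$. The set $(1-\varepsilon)w+\varepsilon\mathcal B$ occupies a fraction $\varepsilon^p$ of $\mathcal B$ and lies within distance $2/T$ of $w$. Since $\Phi_T$ is $T$-Lipschitz,
$$\log\Omega_T\ge-p\log(RT)-\eta(\Phi_T(w)+2).$$
Combine the last two displays, substitute $\eta$, and use $\Phi_T(w)\le F_T(w,Z)$. ∎

The second predictor ensures that we never lose a logarithmic factor relative to [2]. It works in the direct sum of the two feature spaces, with $u_t=(x_t,0)$ and $v_t=(0,z_t)$. If $T<D$, it predicts $0$. Otherwise it sets $\eta'=\frac1{16}\sqrt{D/T}$, starts from $G=I$, and performs the following steps on trial $t$.

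1. For $e=u_t$ and then $e=v_t$, compute $a=\langle e,G^{-1}e\rangle$. If $a>2$, add $\lambda ee^\top$ to $G$, where $\lambda=\frac12-\frac1a$.
2. Put $\sigma_t=\langle u_t,G^{-1}v_t\rangle$ and $\bar y_t^{(2)}=\operatorname{clip}(\sigma_t/\gamma)$.
3. On receiving $y_t$, put $g_t=y_t[y_t\sigma_t<\gamma]$ and subtract $\eta'g_t(u_tv_t^\top+v_tu_t^\top)$ from $G$.

**Lemma 10.** *For every comparator,*
$$\sum_t(1-y_t\bar y_t^{(2)})\le\sum_th(y_tf_t)+9\sqrt{DT}/\gamma.$$

*Proof.* The case $T<D$ is immediate. Otherwise, note that $G-I$ always has finite rank, so $\det G$ and $\operatorname{tr}(G-I)$ are defined.

An addition in step 1 reduces $\langle e,G^{-1}e\rangle$ to $2$. It increases $\log\det G$ by $\log(a/2)\ge2\lambda$, and it increases the trace by at most $\lambda$. After step 1, both $\langle u_t,G^{-1}u_t\rangle$ and $\langle v_t,G^{-1}v_t\rangle$ are at most $2$, so $|\sigma_t|\le2$.

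Step 3 therefore preserves positive definiteness, because $4\eta'<1$. It leaves the trace unchanged, because $u_t\perp v_t$. It multiplies the determinant by
$$(1-\eta'g_t\sigma_t)^2-\eta'^2g_t^2\langle u_t,G^{-1}u_t\rangle\langle v_t,G^{-1}v_t\rangle\ \ge\ 1-2\eta'g_t\sigma_t-4\eta'^2 .$$
Since $\eta'\le\frac1{16}$ and $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$, the logarithm of this factor is at least $-2\eta'g_t\sigma_t-23\eta'^2$.

Let $L$ be the sum of all coefficients $\lambda$ used in step 1. Applying $\log\det G\le\operatorname{tr}(G-I)$ to the final $G$ gives
$$L\le2\eta'\sum_tg_t\sigma_t+23\eta'^2T .$$
With $W=[A,\ B]$, positivity of $G$ gives
$$0\le\operatorname{tr}(WGW^\top)\le D+L-2\eta'\gamma\sum_tg_tf_t .$$
By convexity of $h$ and these two inequalities,
$$\sum_t\big(h(y_t\sigma_t/\gamma)-h(y_tf_t)\big)\le\sum_tg_t\Big(f_t-\frac{\sigma_t}\gamma\Big)\le\frac{D+23\eta'^2T}{2\eta'\gamma}\le\frac{9\sqrt{DT}}\gamma .$$
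Finally, $1-y_t\bar y_t^{(2)}\le h(y_t\sigma_t/\gamma)$. ∎

We can now prove (3). Suppose $T\ge32q\Lambda^2$, and take $(w,Z)$ from Lemma 8. Then $\operatorname{tr}Z=O(T)$, so
$$\Delta(Z,I/N)\le1+\operatorname{tr}Z\cdot\log(N\operatorname{tr}Z)\le1+O(\Lambda)\operatorname{tr}Z .$$
Also $p\log(RT)=O(q\Lambda^2)$. Lemmas 8 and 9 now give
$$\sum_t(1-y_t\bar y_t^{(1)})\le\sum_th(y_tf_t)+O\big(\sqrt{qT\Lambda^3}\big).$$
If $T<32q\Lambda^2$, the same bound holds because the left side equals $T$.

Step 4 of Algorithm 1 is exponential weights on two experts with losses in $[0,2]$. It adds $O(\sqrt T)$ to the loss of the better one. Together with Lemma 10, this gives, for every sequence and comparator,
$$\sum_t(1-y_t\bar y_t)\le\sum_th(y_tf_t)+c_1\sqrt{T\min\{D/\gamma^2,\ q\log^3(DT/\gamma)\}} \tag{12}$$
with an absolute constant $c_1$. The probability of a mistake on trial $t$ is $(1-y_t\bar y_t)/2$, and $q\le\mathcal C$. This proves (3).

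### A.4 The realizable case

For a large absolute constant $c_2$, set
$$T^*=\big\lceil c_2\min\{D/\gamma^2,\ q\log^3(D/\gamma)\}\big\rceil .$$
Since $T^*\le2c_2D/\gamma^2$, we have $\log(DT^*/\gamma)=O(\log c_2\cdot\log(D/\gamma))$. At $T=T^*$, the last term of (12) is therefore $O\big(T^*\sqrt{(\log^3c_2)/c_2}\big)$. Choose $c_2$ so that this term is less than $T^*$.

Suppose the conservative version makes $T^*$ mistakes on a realizable sequence. Its values $\bar y_t$ on those trials are exactly the values that Algorithm 1 produces on that subsequence. On each such trial, $1-y_t\bar y_t\ge1$ and $h(y_tf_t)=0$. Then (12) gives $T^*<T^*$, a contradiction. This proves (4) and completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

First observe that $\kappa_k/k$ is nondecreasing. Given a nonsingular $K_S$, delete the index with the largest diagonal entry of $K_S^{-1}$. The inverse of a principal submatrix is dominated by the corresponding principal submatrix of the inverse. So the average diagonal entry of the inverse does not increase.

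Let $(k,\ell)$ attain (1), and assume by symmetry that $k\ge\ell$. Put $k'=\max\{1,\lfloor k/8\rfloor\}$ and $\ell'=\max\{1,\lfloor\ell/8\rfloor\}$. Then $k'\ge k/15$ and $\ell'\ge\ell/15$.

We have $\alpha_k\kappa_{k'}\le D/8$. For $k\ge8$ this follows from the observation above. For $k<8$ it follows from $\kappa_1=1$ and $D\ge8$. The same holds for the columns. We may therefore choose a set $S$ of $k'$ rows and a set $S'$ of $\ell'$ columns with
$$\alpha_k\operatorname{tr}(K_S^{-1})\le D/6,\qquad\beta_\ell\operatorname{tr}\big((K'_{S'})^{-1}\big)\le D/6 .$$

For $U\in\{-1,1\}^{S\times S'}$, define
$$P=\frac\gamma{\sqrt{\beta_\ell}}\,U,\qquad Q=\sqrt{\beta_\ell}\,I .$$
Then $PQ^\top=\gamma U$. The rows of $Q$ have squared norm $\beta_\ell\le1$. The rows of $P$ have squared norm $\gamma^2\ell'/\beta_\ell\le\alpha_k\le1$.

The minimum-norm linear maps interpolating these factors satisfy
$$\|A\|_F^2=\operatorname{tr}(P^\top K_S^{-1}P),\qquad\|B\|_F^2\le D/6.$$
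For uniformly random $U$ we have $\mathbb E\,UU^\top=\ell'I$, so $\mathbb E\|A\|_F^2\le D/6$. By Markov's inequality, at least half of all sign matrices on $S\times S'$ are the score matrices of comparators with total cost at most $D/2$.

This family is closed under negation. By the Sauer–Shelah lemma, it shatters a set of $v$ entries, where
$$v\ge\max\{1,\lfloor k'\ell'/2\rfloor\}\ge k'\ell'/3\ge\mathcal C/675 .$$
Query each of these entries once, with independent uniform labels. The sequence is realizable, and every learner makes $v/2$ mistakes in expectation.

For the regret, we follow the standard argument of [21]. Let $v'=\min\{v,T\}$, and cycle through $v'$ shattered entries with independent uniform labels. The learner makes $T/2$ mistakes in expectation. Some comparator agrees with a majority label at every one of these entries. By Khintchine's inequality, its expected number of mistakes is at most
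$$T/2-\Omega\big(v'\sqrt{\lfloor T/v'\rfloor}\big)=T/2-\Omega(\sqrt{v'T}).$$

For the last assertion, append $\big(\sqrt{1-\gamma^2\ell'/\beta_\ell},\,0\big)$ to every row of $P$, and append $\big(0,\,\sqrt{1-\beta_\ell}\big)$ to every row of $Q$. All rows now have unit length, and $PQ^\top$ is unchanged. The new coordinates are constant functions of magnitude at most one, so they add at most $D/2$ to the cost. ∎

## Appendix C. Proof of Proposition 4

For finite index sets, (6) is a semidefinite program. It is needed only for $k=O(D/\gamma^2)$. Compute feasible solutions with nonincreasing values $\hat\omega_k\le\omega_k+\gamma^2/(2D)$, and likewise for the columns. Lemmas 6–8 hold with these solutions and the resulting value $\hat q$.

If $(k,\ell)$ is admissible for the approximate widths, then $\hat\omega_k\ge\gamma^2/D$, so $\hat\omega_k\le2\omega_k$. The same holds for $\ell$. Hence $(\max\{1,\lfloor k/2\rfloor\},\max\{1,\lfloor\ell/2\rfloor\})$ is admissible for the exact widths, and $\hat q\le9q$.

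The constructions in Lemmas 6–8 and 10 are linear algebra in polynomial dimension. Evaluating $\Phi_{t-1}(w)$ and $Z_t(w)$ is a convex minimization problem. Its minimizer has polynomially bounded trace, because
$$\Delta(Z_t(w),I/N)\le F_{t-1}(w,0)\le1+T(1+R).$$
The objective is strongly convex on sets of bounded trace. So the ellipsoid method finds both the value and the minimizer in time polynomial in the parameters and the number of digits required.

The function $\Phi_{t-1}$ is $T$-Lipschitz. It is also convex, being a partial minimum of a jointly convex function. Step 2 of Algorithm 1 thus averages a bounded function under a log-concave density on a ball. Both the radius and the Lipschitz constant of the log-density are polynomially bounded. Such a density can be sampled to inverse-polynomial total variation error in polynomial time [22].

Averaging samples gives $\bar y_t^{(1)}$ to within the reciprocal of the horizon, with a cost logarithmic in the inverse failure probability. Take a union bound over the trials. When all estimates succeed, the right side of (12) increases by at most $1$, and the arguments of Sections A.3 and A.4 apply unchanged. For (3), take the total failure probability to be at most $1/T$, which adds at most $1$ to the expected regret. ∎
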